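# A Logarithmic Approximation for the Travelling Car Renter Problem with Car-Dependent Fees and Asymmetric Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Travelling Car Renter Problem (CaRS), a traveller tours $n$ cities in rented cars. Each car has its own distance function, and each rental ends with a return fee. We assume that distances obey the triangle inequality and that cities may be revisited. Pedrosa, Quesquén and Schouery gave a randomized $O(\log n)$-approximation for symmetric distances and one common fee. They raised the cases in which the fee depends on the car or on the pickup and return locations.

We give a deterministic $O(\log n)$-approximation when every car has its own fixed fee and the distances may be asymmetric. The order of this factor is optimal unless $P=NP$. For the original setting, we obtain the deterministic factor $2\ln n+6$, and we show that a factor $(1+\delta)\ln n$ is NP-hard for some $\delta>0$. For fees given by a metric on the locations, we rule out a factor $O(\log^{2-\varepsilon}n)$ unless NP has quasi-polynomial Las Vegas algorithms.

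**2012 ACM Subject Classification** Theory of computation → Approximation algorithms analysis; Theory of computation → Routing and network design problems

**Keywords and phrases** Travelling Car Renter Problem, Asymmetric Metrics, Greedy Algorithm, Hardness of Approximation

## 1 Introduction

A traveller who can hire vehicles from several companies may save money by changing provider along the way. Each change has a price, and this price varies widely: ending a trip in a shared city car costs little, while leaving a long-distance rental can be expensive. One-way streets and tolls also make the cost of a journey depend on its direction.

The Travelling Car Renter Problem (CaRS) of Goldbarg et al. [8] models these decisions. An instance has a set $V$ of $n\ge2$ cities and a set $C=\{1,\dots,r\}$ of cars. Car $i$ has a distance function $d_i\ge0$ and a fee function $f_i\ge0$, both on $V\times V$. Each $d_i$ is a *directed metric*: it satisfies $d_i(v,v)=0$ and the triangle inequality. Distinct cities may be at distance zero. A symmetric directed metric is called a *metric*. All data are rational, and we scale them to integers.

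A *rental* consists of a car $i$ and a walk $v_0,\dots,v_k$, with $k\ge0$. Its cost is

$$f_i(v_0,v_k)+\sum_{j=1}^k d_i(v_{j-1},v_j).$$

A *route* is a sequence of rentals, each beginning where the previous one ends, and its cost is the sum of their costs. The endpoints of the rentals are its *stops*. A route is *closed* if it ends where it begins, and a *tour* is a closed route that visits every city. We seek a tour of minimum cost, and denote this cost by OPT.

As in [16], cities may be revisited and cars may be rented repeatedly. Forbidding revisits excludes any approximation unless $P=NP$ [16, Theorem 1].

We distinguish two special cases.

- In *Flat-fee CaRS* (FCaRS), each $f_i$ is a constant $g_i\ge0$. The distances may be asymmetric.
- In *Uniform CaRS* (UCaRS), all fees equal one constant $g$, and all distances are symmetric.

### 1.1 Our contribution and summary of techniques

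The main theorem of Pedrosa, Quesquén and Schouery [16] is a randomized $O(\log n)$-approximation for UCaRS. Their concluding section proposes car-dependent fees and location-dependent fees as further cases. We strengthen the theorem and address both cases.

1. **FCaRS has a deterministic $O(\log n)$-approximation** (Theorem 9). This is our main result. It removes the assumptions of a common fee and of symmetry. The hidden constant depends neither on the number of cars nor on the range of the fees.
2. **UCaRS has a deterministic $(2\ln n+6)$-approximation** (Theorem 15). For some $\delta>0$, it has no $(1+\delta)\ln n$-approximation unless $P=NP$ (Theorem 1). In comparison, the analysis in [16] loses a factor above $40$ before rounding begins, and its lower bound is that of Set Cover.
3. **The logarithmic bound does not extend to location-dependent fees.** Even with symmetric distances and one metric fee function shared by all cars, there is no $O(\log^{2-\varepsilon}n)$-approximation unless NP has quasi-polynomial Las Vegas algorithms (Theorem 2). The exponent $2$ is tight (Theorem 3).

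Theorem 9 calls a constant-factor algorithm for the quota stroll problem. For symmetric distances, the algorithm of Chaudhuri et al. [3] suffices. For asymmetric distances we rely on the recent preprint of Zhao and Xiao [17].

The algorithm of [16] covers the cities by round trips, each in a single car, and then connects these trips. Both steps meet an obstacle in FCaRS.

With asymmetric distances, a useful rental may have no cheap way back in the same car. We therefore cover by closed routes made of many rentals. A good closed route is easy to find if a city is counted once for every rental that visits it, but this may greatly overstate the coverage. We show that cutting such a route at repeated cities yields a closed route whose true cost per city is at most $18$ times the apparent one.

With unequal fees, a cheap closed route can be expensive to connect. The optimum may pass through its cities only in a costly car, and interrupting that rental means paying the fee again. We keep, for each city, an estimate of the car that visits it in the optimum. If covering fails, most of the estimates involved are too high. If connecting fails, most are too low. Moving these estimates by one step thus always makes progress.

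### 1.2 Related works

Most work on CaRS concerns heuristics and integer programs; see [8] and the references in [16]. Pedrosa and Quesquén [15] extended the logarithmic bound, with one common fee, to other routing and connectivity problems with multiple distances.

A reduction from UCaRS to Group TSP appears in [16], and it extends to all of CaRS. Belgi and Nutov [2] recently obtained the factor $O(\log^2q)$ for directed Group TSP with $q$ groups. This gives $O(\log^2n)$ for CaRS, which is the best bound for FCaRS that we can derive directly from earlier work. Halperin and Krauthgamer [9] showed that the exponent for group problems cannot be lowered, under the assumption in item 3. Our algorithm must therefore use the structure of flat fees.

Several of our ideas have precedents. Building a tour from cycles while keeping one representative of each goes back to Frieze et al. [7], and Section 5 uses the greedy contraction analysis of Klein and Ravi [10]. Minimum-ratio directed tours were studied by Nagarajan and Ravi [13]. Zhao and Xiao [17] also control double counting through the return trip that a repeated vertex provides, in a setting without fees. Our per-city thresholds resemble the filtering of Lin and Vitter [11]. Correcting them after failures is a perceptron-style argument, and a restart scheme of this kind is used for quota constraints in [2].

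### 1.3 Paper organization

Section 2 contains the lower bounds and the reduction to directed Group TSP. Section 3 gives the algorithm for FCaRS, assuming a subroutine that finds a closed route of nearly minimum cost per city. Section 4 constructs that subroutine. Section 5 treats UCaRS, and Section 6 lists remaining questions.

## 2 Inapproximability

We first show that UCaRS is harder to approximate than Set Cover, by multiplying two known gaps. Both are polynomial-time reductions from a 3SAT formula $\varphi$.

- *Set Cover* [6, 12]. For each fixed $\varepsilon>0$, one obtains a family of sets with union $E$ and an integer $k$. If $\varphi$ is satisfiable, $k$ sets cover $E$. Otherwise every cover has at least $(1-\varepsilon)k\ln|E|$ sets. The ground set of this construction grows with the formula, so padding $\varphi$ makes $|E|$ exceed any prescribed polynomial in $|\varphi|$.
- *TSP with distances one and two* [14, 1]. For an absolute constant $\eta\in(0,1]$, one obtains an integer $L$ and a metric $h$ on $[m]=\{1,\dots,m\}$ in which distinct points are at distance $1$ or $2$. If $\varphi$ is satisfiable, some Hamiltonian cycle has length at most $L$. Otherwise all have length at least $(1+\eta)L$.

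► **Theorem 1.** *There is a constant $\delta>0$ such that UCaRS has no $(1+\delta)\ln n$-approximation unless $P=NP$.*

**Proof.** Put $\delta=\eta/4$, and fix $\varepsilon>0$ with $(1+\eta/3)(1-\varepsilon)/(1+\varepsilon)>1+\delta$. Apply both reductions to $\varphi$, padding for the first so that $|E|\ge(m+1)^{1/\varepsilon}$. We may assume that $m\le L\le2m$ and $m\ge6/\eta$, since otherwise the TSP instance lets us decide $\varphi$ directly.

The cities are a depot $o$ and the pairs in $E\times[m]$, so $\ln n\le(1+\varepsilon)\ln|E|$. City $(e,j)$ has *position* $j$, and $o$ has position $1$. Each set $S$ of the family gives a car with *region* $(S\times[m])\cup\{o\}$. For this car, two cities of the region are at the $h$-distance of their positions. All other pairs of distinct cities are at distance $M=4mk|E|$. This is a metric. The fee is $g=2m-L$.

If $\varphi$ is satisfiable, each region can be visited by one round trip from $o$ of cost at most $g+L=2m$. Hence $\mathrm{OPT}\le2mk$.

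Suppose that $\varphi$ is unsatisfiable, and consider a tour of cost less than $M$. Each rental either stays in the region of its car or visits only one city. In the second case, we replace its car by one whose region contains that city, which leaves the cost unchanged.

Call $E\times\{j\}$ a *column*. A rental meeting $q\ge1$ columns can be shortcut to a path on $q$ points of $[m]$. Adding $m-q+1$ edges completes this path to a Hamiltonian cycle. The rental therefore costs at least

$$g+(1+\eta)L-2(m-q+1)=2q+\eta L-2\ \ge\ 2q+\tfrac23\eta m\ \ge\ 2q(1+\eta/3).$$

The sets whose cars visit a given column cover $E$. Thus every column is met by at least $(1-\varepsilon)k\ln|E|$ rentals. Summing over the rentals, the tour costs at least

$$2mk(1+\eta/3)(1-\varepsilon)\ln|E|\ >\ 2mk(1+\delta)\ln n.$$

Tours of cost at least $M$ also satisfy this bound. A $(1+\delta)\ln n$-approximation would therefore decide $\varphi$. ◀

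Next we let the fee depend on the locations. In Group TSP, we are given a metric $c$ on a set $Y$ and nonempty groups $G_1,\dots,G_q\subseteq Y$. We seek a shortest closed walk that meets every group.

► **Theorem 2.** *Fix $\varepsilon>0$. Unless NP has quasi-polynomial Las Vegas algorithms, CaRS has no $O(\log^{2-\varepsilon}n)$-approximation. This holds even if every $d_i$ is symmetric and all cars have the same fee function, which is a metric.*

**Proof.** This bound holds for Group Steiner Tree in terms of the input size [9]. It therefore holds for Group TSP, as the two problems are equivalent up to a factor $2$. We reduce from Group TSP. By duplicating a point, we may assume that some $y_0\in Y$ lies in no group. Let $M=1+|Y|\max c$.

The cities are the points of $Y$ and new cities $t_1,\dots,t_q$. The common fee equals $c$ on $Y\times Y$, equals $M$ on all other pairs of distinct cities, and is zero on the diagonal. Car $0$ has region $Y$. Each $y\in Y$ gives a car with region $\{y\}\cup\{t_j:y\in G_j\}$. A car has distance $0$ within its region and distance $M$ on all other pairs of distinct cities. All these functions are metrics.

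A closed walk meeting all groups gives a tour of the same cost. Make each step by a separate rental of car $0$. At each point $y$ of the walk, add a free round trip through the region of car $y$. Finally, add a free round trip through $Y$ in car $0$.

Conversely, take a tour of cost less than $M$. A rental that visits $y_0$ stays in $Y$, so some stop lies in $Y$. Since no fee equals $M$, all stops lie in $Y$. A rental that visits $t_j$ then begins at some $y\in Y$ and makes only steps of length zero, which forces $y\in G_j$. The stops thus form a closed walk that meets all groups, and its length is the sum of the fees.

If a tour costs at least $M$, any Hamiltonian cycle on $Y$ is cheaper. The reduction therefore preserves approximation factors. ◀

The exponent is matched by extending the reduction of [16] and applying [2].

► **Theorem 3.** *CaRS with directed metrics and arbitrary nonnegative fees has an $O(\log^2n)$-approximation.*

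**Proof.** Build a digraph on $V\cup(C\times V\times V)$. Vertex $(i,u,v)$ means that we are at $v$ in car $i$, picked up at $u$. There are three kinds of arcs:

- $u\to(i,u,u)$, of length $0$;
- $(i,u,v)\to(i,u,w)$, of length $d_i(v,w)$;
- $(i,u,v)\to v$, of length $f_i(u,v)$.

The group of city $v$ consists of the triples that end in $v$. Closed walks from a root $o\in V$ that meet all $n$ groups correspond to tours that begin at $o$, with equal cost. Apply the $O(\log^2n)$-approximation of [2, Corollary 9] for each root, and keep the best result. ◀

## 3 A greedy algorithm for flat fees

We now consider FCaRS. Number the cars so that $g_1\le\dots\le g_r$.

### 3.1 Stops and levels

We use two operations on routes. *Splitting* a rental of car $i$ at a city that it visits makes that city a stop and adds $g_i$ to the cost. Two closed routes with a common stop can be *merged* into one at no extra cost.

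Let $D$ be the shortest-path distance on $V$ for the arc lengths $\min_i\,(g_i+d_i(u,v))$. It is a directed metric. The stops of a closed route form a closed walk whose $D$-length is at most the cost of the route. Conversely, any closed walk can be *realized* as a closed route that stops at all its vertices and costs exactly its $D$-length. A stationary walk is realized by an empty route with one stop.

In the *quota stroll* problem, we are given a directed metric, nonnegative vertex prizes, a quota, and endpoints $s,t$, which may coincide. We seek a shortest $s$–$t$ walk whose distinct vertices have total prize at least the quota.

► **Theorem 4** ([17, Theorem 1]). *For an absolute constant $\gamma\ge1$, quota stroll has a deterministic polynomial-time $\gamma$-approximation.*

Our prizes are integers with sum at most $n$, so they can be simulated by copies of vertices. For symmetric distances, one may therefore use the $k$-stroll algorithm of [3] instead.

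Fix a city $o$. For the analysis, let $T^*$ be an optimal tour after splitting it at $o$. The added fee already occurs in the tour, so $\mathrm{cost}(T^*)\le2\,\mathrm{OPT}$. For each city $v$, choose a rental of $T^*$ that visits $v$, and let $\ell^*(v)$ be its car.

The algorithm keeps an integer *level* $\ell(v)$ as an estimate of $\ell^*(v)$. A rental of car $i$ *serves* $v$ if it visits $v$ and $i\ge\ell(v)$. For $X\subseteq V$ and a closed route $K$, let $S_X(K)$ be the set of cities of $X$ served by rentals of $K$. The *ratio* of $K$ is

$$\rho_X(K)=\frac{\mathrm{cost}(K)}{|S_X(K)|},$$

with $\rho_X(K)=\infty$ if $S_X(K)$ is empty. The following subroutine is constructed in Section 4.

► **Lemma 5.** *Given $X$ and $\ell$, one can find in deterministic polynomial time a closed route whose ratio is at most $18\gamma$ times the minimum ratio of a closed route.*

### 3.2 Building the tour

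The algorithm receives a budget $B\ge0$, which we call *valid* if $B\ge\mathrm{cost}(T^*)$. It keeps the set $U$ of cities still to be visited. Initially $U=V$ and all levels equal $1$.

While $U\neq\emptyset$, it makes an *attempt*, which has three phases. If an attempt fails, its routes are discarded and only its change to the levels is kept. Write $m=|U|$.

**Covering phase**

We select closed routes of low ratio until at least half of $U$ is served.

> 1. Set $X\leftarrow U$.
> 2. While $|X|>m/2$:
>    - Compute a closed route $K$ by Lemma 5.
>    - If $\rho_X(K)>72\gamma B/m$, decrease $\ell(v)$ by one for all $v\in X$, and **fail**.
>    - Record the pair $(K,S_X(K))$, and remove $S_X(K)$ from $X$.

■ **Figure 1** The covering phase.

If the phase completes, denote the recorded pairs by $(K_1,A_1),\dots,(K_q,A_q)$. Put $A=\bigcup_jA_j$ and $Z=\sum_j\mathrm{cost}(K_j)$.

► **Lemma 6.** *If the covering phase completes, then the sets $A_j$ are nonempty and disjoint, $|A|\ge m/2$, and $Z\le72\gamma B$. If it fails and $B$ is valid, then more than half of the cities $v\in X$ had $\ell(v)>\ell^*(v)$ before the update.*

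**Proof.** A recorded route has finite ratio, so $A_j\ne\emptyset$. Disjointness and $|A|\ge m/2$ follow from the loop. Summing $\mathrm{cost}(K_j)\le72\gamma B|A_j|/m$ over $j$ bounds $Z$.

Now let $B$ be valid, and suppose that at least half of $X$ has $\ell(v)\le\ell^*(v)$. All these cities are served by $T^*$, and there are more than $m/4$ of them. Hence $\rho_X(T^*)\le4B/m$. By Lemma 5, the computed route passes the test. ◀

**Connection phase**

We look for a short walk from $o$ that reaches enough of the selected routes. Let $u_j$ be the first stop of $K_j$.

> 1. Give each city $u$ the prize $\sum_{j:u_j=u}|A_j|$.
> 2. Apply Theorem 4 to $D$, with $s=t=o$ and quota $|A|/2$. Let $P$ be the resulting walk.
> 3. If the $D$-length of $P$ exceeds $\gamma(B+3Z)$, increase $\ell(v)$ by one for all $v\in A$, and **fail**.

■ **Figure 2** The connection phase.

► **Lemma 7.** *If the connection phase fails and $B$ is valid, then more than half of the cities $v\in A$ had $\ell(v)<\ell^*(v)$ before the update.*

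**Proof.** Suppose that at least half of $A$ has $\ell(v)\ge\ell^*(v)$. Let $J$ be the set of indices $j$ for which $A_j$ contains such a city, and choose one such city $v_j$ for each $j\in J$. Then $\sum_{j\in J}|A_j|\ge|A|/2$.

For $j\in J$, the route $K_j$ serves $v_j$ with some car $i\ge\ell(v_j)\ge\ell^*(v_j)$. By the order of the cars,

$$g_{\ell^*(v_j)}\le g_i\le\mathrm{cost}(K_j).$$

Split both $T^*$ and $K_j$ at $v_j$, in rentals of these two cars, and merge them there. This adds at most $3\,\mathrm{cost}(K_j)$ to the cost of $T^*$.

Doing so for every $j\in J$ gives a closed route of cost at most $B+3Z$. Its stops include $o$ and every $u_j$ with $j\in J$. These stops form a closed walk that meets the quota and has $D$-length at most $B+3Z$. By Theorem 4, the phase does not fail. ◀

**Routing phase**

If neither phase has failed, we extend the solution.

> 1. Realize $P$ as a closed route.
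> 2. Merge into it every $K_j$ whose stop $u_j$ lies on $P$.
> 3. Add the result to the solution at $o$, and remove the cities it visits from $U$.

■ **Figure 3** The routing phase.

► **Lemma 8.** *A successful attempt adds cost at most $289\gamma^2B$ and removes at least $m/4$ cities from $U$.*

**Proof.** By Lemma 6, the added cost is at most

$$\gamma(B+3Z)+Z\le(\gamma+216\gamma^2+72\gamma)B\le289\gamma^2B.$$

The sets $A_j$ of the merged routes are disjoint. Their total size is the prize of $P$, which is at least $|A|/2\ge m/4$. ◀

We can now prove the main result.

► **Theorem 9.** *There is a deterministic polynomial-time $O(\log n)$-approximation for FCaRS, that is, for arbitrary fees $g_1,\dots,g_r\ge0$ and arbitrary directed metrics $d_1,\dots,d_r$.*

**Proof.** Suppose that $B$ is valid, and consider the potential

$$\Phi=\sum_{v\in V}|\ell(v)-\ell^*(v)|.$$

Initially $\Phi\le n(r-1)$, and successful attempts leave it unchanged. A failed attempt changes the levels of a nonempty set of cities by one. By Lemmas 6 and 7, more than half of these levels move towards $\ell^*$, so $\Phi$ drops by at least one. Hence there are fewer than $nr$ failures in the whole execution.

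By Lemma 8, there are at most $1+\log_{4/3}n$ successful attempts. The algorithm thus ends with a tour of cost at most $289\gamma^2B(1+\log_{4/3}n)$.

It remains to choose $B$. Compute any tour that uses a single rental and visits the cities in a fixed order. Try $B=0$ and all powers of two, up to the first that is at least twice the cost of this tour. Abandon a trial after $nr$ failures, and return the cheapest tour found. Some trial has $2\,\mathrm{OPT}\le B\le4\,\mathrm{OPT}$, and this budget is valid. The returned tour therefore costs $O(\log n)\cdot\mathrm{OPT}$.

There are polynomially many trials and attempts. Each attempt calls Lemma 5 at most $n$ times and Theorem 4 at most once more, so the running time is polynomial. ◀

## 4 Approximating the minimum ratio

This section proves Lemma 5. Fix $X$ and $\ell$, and let $\rho^*$ be the minimum ratio of a closed route. If $\ell(v)>r$ for all $v\in X$, then $\rho^*=\infty$ and any closed route will do. Otherwise $\rho^*$ is finite. It is attained, since costs are integers and denominators are at most $n$.

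### 4.1 Counting with repetitions

The *weight* $p(R)$ of a rental $R$ is the number of cities of $X$ that it serves. The weight $p(W)$ of a route $W$ is the sum of the weights of its rentals. Thus $p(W)\ge|S_X(W)|$.

► **Lemma 10.** *One can find in polynomial time a closed route $W$ with $p(W)\ge1$ and $\mathrm{cost}(W)/p(W)\le\gamma\rho^*$.*

**Proof.** For each car $i$, give prize $1$ to the cities of $X_i=\{v\in X:\ell(v)\le i\}$, and prize $0$ to the others. For all $u,v\in V$ and $0\le k\le|X_i|$, apply Theorem 4 to $d_i$ with endpoints $u,v$ and quota $k$. This gives a rental $R(i,u,v,k)$ of weight at least $k$. Its cost is at most $\gamma$ times that of any rental with the same car and endpoints and weight at least $k$.

Regard these rentals as the arcs of a multigraph $H$ on $V$, with loops allowed. Take a closed route $K^*$ of ratio $\rho^*$. Replace each of its rentals $R$, with car $i$ and endpoints $u,v$, by $R(i,u,v,p(R))$. We obtain a closed walk in $H$ of cost at most $\gamma\,\mathrm{cost}(K^*)$ and weight at least $|S_X(K^*)|$.

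Decompose this walk into simple cycles and discard those of weight zero. One of the remaining cycles has cost at most $\gamma\rho^*$ times its weight.

It therefore suffices to minimize cost over weight among closed walks in $H$ with at most $n$ arcs and positive weight. Such walks have weight at most $n^2$. A dynamic program finds the best one by storing the minimum cost for each first vertex, last vertex, number of arcs and weight. ◀

### 4.2 Removing long repeats

A *marked route* is a closed route, written as a linear sequence of rentals, in which some visits carry a mark. Each mark must be at a city of $X$ that its rental serves, and the marks of one rental must be at distinct cities. Marks are ordered along the route. We write $g(a)$ for the fee of the rental that contains mark $a$.

A *repeat* of a marked route $W$ is a pair of marks $a<b$ at the same city. The two marks necessarily lie in different rentals. A repeat defines a closed route $W[a,b]$, consisting of

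- the part of the rental of $a$ from $a$ onwards,
- all rentals strictly between those of $a$ and $b$, and
- the part of the rental of $b$ up to $b$.

Both partial rentals pay their full fees. The repeat is *short* if

$$\mathrm{cost}(W[a,b])\le4\max\{g(a),g(b)\},$$

and *long* otherwise.

► **Lemma 11.** *Given a closed route $W$ with $p(W)\ge1$, one can find in polynomial time a marked route $Q$ with $\mu\ge1$ marks and no long repeat, such that $\mathrm{cost}(Q)/\mu\le2\,\mathrm{cost}(W)/p(W)$.*

**Proof.** In every rental of $W$, mark one visit to each city of $X$ that it serves. This creates $p(W)$ marks. Start with $W'=W$, and perform the following step while $W'$ has a long repeat.

Choose a long repeat $(a,b)$ with the fewest marks between $a$ and $b$. Cut off $W'[a,b]$ as a *piece*, which receives the marks from $a$ up to, but excluding, $b$. In what remains of $W'$, the rental of $a$ now ends at $a$. It is followed by the rental of $b$, which now begins at $b$. The piece and the remainder are both marked routes.

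The piece has no long repeat. Indeed, any repeat of the piece defines the same closed route as it did in $W'$, and it encloses fewer marks than $(a,b)$.

The step pays the fees $g(a)$ and $g(b)$ once more. Since the repeat is long, the cost of $W'$ decreases by

$$\mathrm{cost}(W'[a,b])-g(a)-g(b)\ \ge\ \tfrac12\,\mathrm{cost}(W'[a,b]).$$

Each step removes at least one mark from $W'$, so there are at most $p(W)$ steps. At the end, the pieces cut off cost at most $2(\mathrm{cost}(W)-\mathrm{cost}(W'))$ in total.

Take the final $W'$ as one more piece. The pieces then cost at most $2\,\mathrm{cost}(W)$ in total, and they partition the $p(W)$ marks. Among those with at least one mark, return one with the least cost per mark. ◀

### 4.3 Charging short repeats

Cutting at every short repeat could be too expensive. However, if a rental takes part in many short repeats with rentals of no larger fee, then one of these repeats already defines a closed route of low ratio.

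► **Lemma 12.** *Let $Q$ be a marked route with $\mu\ge1$ marks and no long repeat. Then $Q$, or $Q[a,b]$ for some repeat $(a,b)$, has ratio at most $9\,\mathrm{cost}(Q)/\mu$.*

**Proof.** Let $\lambda$ be the least ratio among these routes. It is finite because $Q$ has a mark, and we may assume that $\lambda>0$. Each of these routes $K$ satisfies

$$|S_X(K)|\le\mathrm{cost}(K)/\lambda. \tag{1}$$

For each marked city, choose one of its marks with the smallest fee, and call it the *principal* mark of that city. By (1) applied to $Q$, there are at most $\mathrm{cost}(Q)/\lambda$ principal marks.

Fix a rental $R$ of $Q$, with fee $g_R$. For each non-principal mark in $R$, the principal mark of the same city lies in another rental, whose fee is at most $g_R$. Call the mark *forward* if that rental comes after $R$, and *backward* otherwise.

Suppose that $R$ has forward marks. Let $a$ be the first of them, and let $b$ be the principal mark of its city. The repeat $(a,b)$ is short, so $\mathrm{cost}(Q[a,b])\le4g_R$. The route $Q[a,b]$ contains all of $R$ from $a$ onwards. It therefore serves the cities of all forward marks of $R$, and these cities are distinct. By (1), $R$ has at most $4g_R/\lambda$ forward marks.

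Likewise, if $R$ has backward marks, let $b$ be the last of them, and let $a$ be the principal mark of its city. Then $Q[a,b]$ costs at most $4g_R$ and contains all of $R$ up to $b$. Hence $R$ has at most $4g_R/\lambda$ backward marks.

The fees of $Q$ sum to at most $\mathrm{cost}(Q)$, so

$$\mu\le\frac{\mathrm{cost}(Q)}{\lambda}+\sum_R\frac{8g_R}{\lambda}\le\frac{9\,\mathrm{cost}(Q)}{\lambda}.$$

Rearranging gives the claim. ◀

### 4.4 Proof of Lemma 5

**Proof.** Compute $W$ by Lemma 10, and obtain $Q$ from it by Lemma 11. Among $Q$ and the at most $\mu^2$ routes $Q[a,b]$, return a route $K$ of least ratio. This takes deterministic polynomial time, and Lemma 12 gives

$$\rho_X(K)\le9\,\frac{\mathrm{cost}(Q)}{\mu}\le18\,\frac{\mathrm{cost}(W)}{p(W)}\le18\gamma\rho^*.$$

This is the required bound. ◀

## 5 A smaller constant for uniform fees

We now consider UCaRS, where $D$ is symmetric. Let $X\subseteq V$ be nonempty. Splitting an optimal tour at the cities of $X$ shows that some closed walk through $X$ has $D$-length at most $\mathrm{OPT}+|X|g$. Christofides' algorithm [4] thus gives a closed route through $X$, the *base route* of $X$, of cost at most

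$$\tfrac32\,(\mathrm{OPT}+|X|g). \tag{2}$$

If $g=0$, the base route of $V$ is a $\frac32$-approximation. Assume from now on that $g>0$. We shrink $X$ greedily until (2) is $O(\mathrm{OPT})$.

### 5.1 Trees that compete with paths

We use the following result of Dezfuli et al. The idea of comparing trees with paths goes back to [3].

► **Theorem 13** ([5]). *Given a metric $d$ on $X$, a root, and penalties $\pi\ge0$, one can find in deterministic polynomial time a tree $T$ containing the root such that, for every path $P$ beginning at the root,*

$$d(T)+\pi(X\setminus V(T))\le d(P)+\pi(X\setminus V(P)).$$

For a car $i$ and a tree $T$ on at least two cities, the *rate* of $(i,T)$ is $(g+d_i(T))/(|V(T)|-1)$.

► **Lemma 14.** *Let $|X|\ge2$, and let $\lambda^*$ be the least rate of a pair $(i,P)$, where $P$ is a simple path in $X$. One can find in deterministic polynomial time a pair $(i,T)$ with $V(T)\subseteq X$ and rate at most $\lambda^*$.*

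**Proof.** To test a value $\lambda\ge0$, apply Theorem 13 for every car and every root, with all penalties equal to $\lambda$. The test succeeds if some output satisfies

$$\lambda(|V(T)|-1)-d_i(T)\ge g.$$

Since $g>0$, such a tree has at least two vertices, and its rate is at most $\lambda$.

If $\lambda\ge\lambda^*$, a path of rate $\lambda^*$ satisfies this inequality. By Theorem 13, so does the tree computed for its car and its first vertex. Hence the test succeeds for all $\lambda\ge\lambda^*$, in particular at $g+\max_{i,u,v}d_i(u,v)$. It fails at $0$.

Bisect over the multiples of $1/n^2$, keeping a failing lower end and a succeeding upper end. When the ends are adjacent, we have a tree of rate less than $\lambda^*+1/n^2$. Rates are fractions with denominators below $n$, so distinct rates differ by more than $1/n^2$. The tree therefore has rate at most $\lambda^*$. ◀

### 5.2 Shrinking the set of cities

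> 1. Set $X_0=V$. For $j=1,2,\dots$, while $|X_{j-1}|\ge2$:
>    - Obtain $(i_j,T_j)$ from Lemma 14 applied to $X_{j-1}$.
>    - Choose $a_j\in V(T_j)$, and set $X_j=(X_{j-1}\setminus V(T_j))\cup\{a_j\}$.
> 2. For every $t\ge0$ for which $X_t$ is defined, build a candidate:
>    - Start with the base route of $X_t$.
>    - For $j=t,\dots,1$, split the current route at $a_j$ if $a_j$ is not a stop. Merge in one rental of car $i_j$ that goes from $a_j$ around the doubled tree $T_j$.
> 3. Return the cheapest candidate.

■ **Figure 4** The algorithm for UCaRS.

► **Theorem 15.** *There is a deterministic polynomial-time $(2\ln n+6)$-approximation for UCaRS.*

**Proof.** Step 1 has fewer than $n$ iterations, so the running time is polynomial.

In step 2, the route visits $X_j$ before $T_j$ is inserted, and in particular it visits $a_j$. Afterwards it visits $X_{j-1}$. Every candidate is thus a tour. Put $c_j=g+d_{i_j}(T_j)$. Inserting $T_j$ costs at most $g$ for the split and $g+2d_{i_j}(T_j)$ for the rental, so at most $2c_j$ in total.

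Let $\sigma=\mathrm{OPT}/g\ge1$. An optimal tour has at most $\sigma$ rentals. Write $m_j=|X_j|$, and let $t$ be the first index with $m_t\le2\sigma$. It exists because the last set has one city.

Fix $1\le j\le t$. Assign each city of $X_{j-1}$ to one rental of the optimal tour that visits it. A rental with $k\ge2$ assigned cities can be shortcut to a simple path on them. The values $k-1$ of these paths sum to at least $m_{j-1}-\sigma$. Their lengths and fees sum to at most OPT. One of the paths thus has rate at most $\mathrm{OPT}/(m_{j-1}-\sigma)$.

By Lemma 14, and since $m_{j-1}>2\sigma$,

$$c_j\le\mathrm{OPT}\cdot\frac{m_{j-1}-m_j}{m_{j-1}-\sigma}\le\mathrm{OPT}\int_{m_j}^{m_{j-1}}\frac{dx}{\max\{x-\sigma,\sigma\}}.$$

Put $\theta=m_t/\sigma\le2$. Summing over $j$ and splitting the integral at $2\sigma$ gives

$$\sum_{j=1}^tc_j\le(2-\theta+\ln n)\,\mathrm{OPT}.$$

This also holds when $t=0$. Since $m_tg=\theta\,\mathrm{OPT}$, bound (2) shows that candidate $t$ costs at most

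$$\Big(\tfrac32(1+\theta)+2(2-\theta+\ln n)\Big)\mathrm{OPT}\le(2\ln n+6)\,\mathrm{OPT}.$$

The returned tour costs no more than this candidate. ◀

## 6 Concluding remarks

Under the triangle inequality and the stated complexity assumptions, the order of approximability of CaRS is governed by the fees. If they depend only on the car, it is $\Theta(\log n)$, with or without symmetry. If they may depend on the locations, the exponent of the logarithm rises to $2$.

Two questions about constants remain. For UCaRS, the best coefficient of $\ln n$ lies between $1+\delta$ and $2$ unless $P=NP$, and we have not determined it. For FCaRS, the constant in Theorem 9 is large and quadratic in $\gamma$. We do not know whether unequal fees or asymmetry force a larger coefficient than in the uniform case.
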